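\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{On Secure Exact-repair Regenerating Codes with Linear Repair: The Optimal Tradeoff against Storage Eavesdroppers, and against Mixed Eavesdroppers for $k=d$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $(n,k,d)$ exact-repair regenerating codes that hide a file from an eavesdropper who reads the contents of $\ell_1$ nodes and the repair data of $\ell_2$ further nodes. Repair is assumed to be linear, while the encoding of the file and the key is arbitrary. Earlier work found the optimal storage-bandwidth tradeoff at its extreme points, for small systems, and for parameters where it reduces to one point. We determine the entire tradeoff under linear repair in two cases. The first is $\ell_2=0$, for all $(n,k,d,\ell_1)$. The curve then has exactly $k$ corner points unless $\ell_1=k-1$. The second is $k=d$, for all $(n,\ell_1,\ell_2)$. In this case the minimum bandwidth point of Shah, Rashmi and Kumar is the only corner point if and only if $4\ell_2\ge d-1+2\ell_1$.
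\end{abstract}

\section{Introduction}
A regenerating code \cite{Dimakis} spreads a file over $n$ nodes of size $\alpha$. Any $k$ nodes determine the file, and a lost node can be rebuilt from $\beta$ symbols sent by each of $d$ helpers. When the lost content must be restored exactly, the best known tradeoff between $\alpha$ and $\beta$ is that of the cascade codes of Elyasi and Mohajer \cite{Cascade} and the moulin codes of Duursma, Li and Wang \cite{Moulin}. Among linear codes, this tradeoff was shown to be optimal for $k=d$ in \cite{PK,EMT,Duursma}, and very recently for all parameters by Tian \cite{TianLin}. It is optimal among all codes for $k=d$ \cite{TianKD} and for $k=4$ \cite{Mohajer}.

Secrecy was added to the model by Pawar \textit{et al.} \cite{Pawar}, who gave a cut-set bound. Shah \textit{et al.} \cite{SRK} distinguished nodes whose contents are read from nodes whose repair data are read, and attained the bound at the minimum bandwidth point. The minimum storage point was treated in \cite{SRK,Rawat,Goparaju,RK}. An eavesdropper who reads only contents is said to be of Type~I, and one who reads the repair data of every compromised node is of Type~II. Tandon \textit{et al.} \cite{Tandon} found the tradeoff for both types when $n\le4$, and when $k=d=n-1$ with $n-2$ nodes compromised. For Type~II, Shao \textit{et al.} \cite{Shao} and Ye \textit{et al.} \cite{Ye} asked when the curve has a single corner point. The latter proved that for $k=d=n-1$ this happens exactly when at least $(d-1)/4$ nodes are compromised. Elmahdy \textit{et al.} \cite{EKM} constructed secure determinant codes of each type for $k=d$, and left their optimality open.

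This paper determines whole tradeoff curves, with any number of corner points, for codes with linear repair. We solve the Type~I problem for all $(n,k,d)$. For $k=d$ we solve the general problem of \cite{SRK}, in which both kinds of access occur together. In particular, both families of codes in \cite{EKM} are optimal under linear repair, and the threshold of \cite{Ye} extends to mixed eavesdroppers in this class. We do not prove a converse for nonlinear repair, or for $k<d$ with $\ell_2>0$.

Both converses start from the Vandermonde construction of \cite{TianLin}. There it is applied to the messages sent by one helper. A secrecy bound must also limit the redundancy that a code can place among the eavesdropper's nodes, and this depends on a second, dual family of subspaces. Our main technical result, Proposition~\ref{prop:key}, is an inequality that accounts for both families at once.

Section~\ref{sec:model} gives the model and the achievable region. Section~\ref{sec:kd} treats $k=d$, Section~\ref{sec:general} treats general $k\le d$, and Section~\ref{sec:end} concludes.

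\section{Problem statement and notations}\label{sec:model}
Fix integers $\ell_1,\ell_2\ge0$ with $\ell:=\ell_1+\ell_2<k\le d<n$. Put $e=d-k$, $r=e+1$, $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Entropies are measured in symbols of a finite field $\F$. The file $M$ is uniform with entropy $B_s>0$, and $Z$ is an independent key.

\begin{definition}
In an $(n,k,d,\ell_1,\ell_2)$ secure code with \emph{linear repair}, node $i$ stores $W_i\in\F^\alpha$, an arbitrary function of $(M,Z)$, and the following hold.
\begin{itemize}
\item (Reconstruction) $M$ is a function of $W_\cK=(W_i)_{i\in\cK}$ whenever $|\cK|=k$.
\item (Regeneration) For each node $j$ and each set $\cD$ of $d$ other nodes, there are linear functions $S_i^j(\cD)\in\F^\beta$ of $W_i$, $i\in\cD$, of which $W_j$ is a linear function.
\item (Security) $I(M;W_\cA,S^\cL)=0$ for all disjoint $\cA,\cL\subseteq[n]$ of sizes $\ell_1,\ell_2$. Here $S^\cL$ collects all $S_i^j(\cD)$ with $j\in\cL$.
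\end{itemize}
The region $\cR^{\rm lin}$ is the closure of the set of pairs $(\alpha/B_s,\beta/B_s)$ of such codes over all finite fields.
\end{definition}

Every linear code has linear repair. The key need not be recoverable from $k$ nodes.

Let $N(\kappa,m)=\sum_{i=0}^m e^{m-i}\binom{\kappa}{i}$, with $0^0=1$ and $N(\kappa,-1)=0$. For $0\le m\le k$, define the parameters of \emph{mode} $m$ by
\begin{equation}\label{eq:modes}
\alpha_m=N(k,m),\quad \beta_m=N(k-1,m-1),\quad
B_m=\sum_{i=\ell_1}^{k-\ell_2-1}\Big[N(k-\ell_2,m)-\binom im\Big].
\end{equation}
Mode $0$ is $(1,0,0)$. The pairs $(\alpha_m,\beta_m)$, $m\ge1$, are those of cascade codes. The definition and Pascal's rule give
\begin{equation}\label{eq:pascal}
N(\kappa,m)=eN(\kappa,m-1)+\binom\kappa m=rN(\kappa-1,m-1)+\binom{\kappa-1}m .
\end{equation}
Let
\[\cR^*=\operatorname{conv}\{(\alpha_m/B_m,\beta_m/B_m):B_m>0\}+\mathbb R_{\ge0}^2 .\]

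\begin{proposition}\label{prop:ach}
$\cR^*\subseteq\cR^{\rm lin}$ for all $(n,k,d,\ell_1,\ell_2)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:ach}.
\end{proof}

To prove the opposite inclusion, it suffices to find for each code numbers $\xi_m\ge0$ with
\begin{equation}\label{eq:dom}
\sum_m\xi_m\alpha_m\le\alpha,\qquad \sum_m\xi_m\beta_m\le\beta,\qquad \sum_m\xi_mB_m\ge B_s .
\end{equation}
For this purpose we keep $d+1$ of the nodes, so from now on $n=d+1$.

We next turn the converse into a question about subspaces. Repair gives $W_s=\sum_{i\ne s}R_{si}W_i$, where the matrix $R_{si}$ factors through the message from $i$ to $s$. Let $X$ be the quotient of $(\F^\alpha)^n$ by the common kernel of the $n$ maps
\[c\mapsto c_s-\sum_{i\ne s}R_{si}c_i .\]
These induce maps $\pi_s:X\to\F^\alpha$. Let $V_i\subseteq X$ be the image of the $i$-th factor $\F^\alpha$. Then
\begin{equation}\label{eq:system}
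\dim V_s=\dim\pi_sV_s=\dim\pi_sX=\alpha,\qquad \dim\pi_sV_i\le\beta\quad(i\ne s).
\end{equation}
In particular, $\pi_s$ is injective on $V_s$.

Suppose that two values of $(W_1,\dots,W_n)$ give the eavesdropper the same view. Their difference then lies in
\[C(\cA,\cL)=\Big\{c\in\bigoplus_iV_i:\ \sum_ic_i=0,\ \ c_i=0\ (i\in\cA\cup\cL),\ \ \pi_sc_i=0\ (s\in\cL,\ i\in[n])\Big\}.\]
Hence, for every $k$-set $\cK$,
\begin{equation}\label{eq:secure}
B_s=H(M|W_\cA,S^\cL)\le H(W_\cK|W_\cA,S^\cL)\le\dim\pr_\cK C(\cA,\cL),
\end{equation}
where $\pr$ denotes projection on the indicated coordinates. Extending the field changes none of these dimensions. We may therefore fix distinct $z_1,\dots,z_n\in\F$.

\section{Tradeoff for $k=d$}\label{sec:kd}
\begin{theorem}\label{thm:kd}
If $k=d$, then $\cR^{\rm lin}=\cR^*$ for all $n$, $\ell_1$ and $\ell_2$.
\end{theorem}

\begin{corollary}\label{cor:single}
Let $k=d$. The point $(\alpha_1/B_1,\beta_1/B_1)$ of \cite{SRK} is the only corner point of $\cR^{\rm lin}$ if and only if
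\[4\ell_2\ge d-1+2\ell_1 .\]
\end{corollary}

\begin{remark}
When $\ell_1=0$ or $\ell_2=0$, the points \eqref{eq:modes} are those of \cite{EKM}. When $\ell_1=0$, the threshold is that of \cite{Ye}, where it is proved for all codes.
\end{remark}

We will attach to the code a distribution of block sizes, as if it were a layered code \cite{Layered}. We then follow this distribution as the eavesdropper takes one node at a time.

\subsection{Block sizes}
Let $(L_i)_{i\in I}$, $I\subseteq[n]$, be subspaces of a vector space. For $j\ge0$ put
\[K_j=\Big\{c\in\bigoplus_{i\in I}L_i:\ \sum_iz_i^uc_i=0\text{ for }0\le u<j\Big\},\qquad
Y_{j+1}=\Big\{\sum_iz_i^jc_i:\ c\in K_j\Big\}.\]
Let $p_j=\dim Y_j=\dim K_{j-1}-\dim K_j$ and $x_w=p_w-p_{w+1}$. A Vandermonde matrix is invertible, so $K_{|I|}=0$, and thus
\[\dim K_j=\sum_{w=1}^{|I|}x_w(w-j)_+ .\]
Linear maps act on tuples coordinatewise.

\begin{lemma}\label{lem:vand}
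For every $j\ge0$, the following hold.
\begin{enumerate}
\item[(a)] $x_{j+1}\ge0$.
\item[(b)] $\sum_{s\in I}\dim\pr_sK_j\ge\dim K_j+jp_{j+1}=\sum_{w>j}wx_w$.
\item[(c)] For every linear map $\phi$ and every $s\in I$,
\[\dim\phi K_j-\dim\phi K_{j+1}\ge\max\{\dim\phi Y_{j+1},\ \dim\phi(\pr_sK_j)\}.\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:vand}. Part (b) is due to Tian \cite[proof of Lemma 3]{TianLin}.
\end{proof}

Consider a ground set of size $t$, a fixed $w$-subset $J$, and uniformly random disjoint subsets $\cA,\cL$ of sizes $\ell_1,\ell_2$. Define
\[g_{t,\ell_2}(w)=\mathbb E\big[\mathbf 1\{J\cap\cL=\emptyset\}\,(|J\setminus\cA|-1)_+\big],\qquad
g^*_{t,\ell_2}(w)=\max_{w'\le w}g_{t,\ell_2}(w').\]
The definition of $C(\cA,\cL)$ applies to any family of subspaces $L_i\subseteq V_i$.

\begin{lemma}\label{lem:blocks}
Let $L_i\subseteq V_i$ for $i\in I$, where $t=|I|\ge\ell+2$. For this family,
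\[\mathbb E\dim C(\cA,\cL)\le\sum_wx_w\,g^*_{t,\ell_2}(w).\]
\end{lemma}
\begin{proof}
We use induction on $\ell_2$. First let $\ell_2=0$. Deleting the index $s$ replaces $K_j$ by the kernel $K_j^{-s}$ of $\pr_s$ on $K_j$. Lemma~\ref{lem:vand}(b) gives
\[\frac1t\sum_s\dim K_j^{-s}\le\frac{t-j-1}t\dim K_j+\frac jt\dim K_{j+1}.\]
The coefficients are nonnegative for $j\le t-1$. For a fixed set $J$, the numbers $(|J\cap I|-j)_+$ satisfy the same recursion with equality. Now $C(\cA,\emptyset)$ is the space $K_1$ of the family with $\cA$ deleted. Applying the recursion $\ell_1$ times therefore bounds its mean dimension by $\sum_wx_wg_{t,0}(w)$.

Next let $\ell_2\ge1$, and choose the first element $s$ of $\cL$ uniformly. Pass to the family $(L_i\cap\ker\pi_s)_{i\ne s}$, and mark its quantities by primes. Since $\pi_s$ is injective on $L_s$, the space $K_j'$ is the kernel of $\pi_s$ on $K_j$. By Lemma~\ref{lem:vand}(c),
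\[p'_{j+1}=p_{j+1}-(\dim\pi_sK_j-\dim\pi_sK_{j+1})\le p_{j+1}-\dim\pr_sK_j .\]
Part (b) then gives $\mathbb E\,p'_j\le\sum_{w\ge j}(1-w/t)x_w$.

The function $h=g^*_{t-1,\ell_2-1}$ is nondecreasing and $h(0)=0$. So
\[\mathbb E\sum_wx'_wh(w)=\sum_j\big(h(j)-h(j-1)\big)\mathbb E\,p'_j\le\sum_{w<t}x_w\Big(1-\frac wt\Big)h(w).\]
For $w'\le w<t$ we have
\[(1-w/t)\,g_{t-1,\ell_2-1}(w')\le(1-w'/t)\,g_{t-1,\ell_2-1}(w')=g_{t,\ell_2}(w').\]
Thus $(1-w/t)h(w)\le g^*_{t,\ell_2}(w)$. The induction hypothesis for the primed family completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kd}}
Take the family $(V_i)_{i\in[n]}$. Then $\sum_wwx_w=\dim K_0=n\alpha$. By \eqref{eq:system} and Lemma~\ref{lem:vand}(c),(b),
\[n\alpha+nd\beta\ge\sum_s\dim\pi_sK_0\ge\sum_{j\ge0}\sum_s\dim\pr_sK_j\ge\sum_ww^2x_w .\]
Write $g=g_{n,\ell_2}$, and for each $w$ choose $w'\le w$ with $g(w')=g^*_{n,\ell_2}(w)$. The last two relations, together with \eqref{eq:secure} and Lemma~\ref{lem:blocks}, give
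\begin{equation}\label{eq:blocks}
\sum_wx_w\frac{w'}n\le\alpha,\qquad\sum_wx_w\frac{w'(w'-1)}{nd}\le\beta,\qquad\sum_wx_wg(w')\ge B_s .
\end{equation}
Summing $(|J\setminus\cA|-1)_+$ over the $(m+1)$-sets $J$ that avoid $\cL$ yields
\[\binom n{m+1}g(m+1)=(n-\ell)\binom{d-\ell_2}m-\binom{n-\ell_2}{m+1}+\binom{\ell_1}{m+1}=B_m .\]
Since $e=0$, we also have $\alpha_m=\binom n{m+1}\frac{m+1}n$ and $\beta_m=\binom n{m+1}\frac{(m+1)m}{nd}$. Hence \eqref{eq:blocks} implies \eqref{eq:dom} with
\[\xi_m=\binom n{m+1}^{-1}\sum_{w:\,w'=m+1}x_w .\]
With Proposition~\ref{prop:ach}, this proves the theorem. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:single}}
The case $d=1$ is trivial, so let $d\ge2$. For $e=0$, Pascal's rule gives
\[B_m=\sum_{i=\ell_1}^{d-\ell_2-1}(i-\ell_1+1)\binom i{m-1}.\]
Let $\mu$ be the probability distribution proportional to $i-\ell_1+1$ on this range of $i$. Let $h_m(i)=\binom i{m-1}/\binom{d-1}{m-1}$. Then
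\[\frac{B_m/\beta_m}{B_1/\beta_1}=\mathbb E_\mu h_m\le1,\qquad\frac{B_m/\alpha_m}{B_1/\alpha_1}=m\,\mathbb E_\mu h_m .\]
So mode $1$ is the only corner point exactly when $m\,\mathbb E_\mu h_m\le1$ for all $m$. The mean of $\mu$ is $(2(d-\ell_2-1)+\ell_1)/3$. The condition for $m=2$ says that this mean is at most $(d-1)/2$, which is the stated inequality.

Assume that inequality. The set of $i\in\{0,\dots,d-1\}$ with $\mu(i)\ge1/d$ is an interval. As $h_m$ is convex and nondecreasing, some nondecreasing affine function $\bar h$ satisfies $h_m\le\bar h$ on this interval and $h_m\ge\bar h$ outside it. Hence
\[\sum_i(\mu(i)-1/d)h_m(i)\le\sum_i(\mu(i)-1/d)\bar h(i)\le0 .\]
Since $\frac1d\sum_{i<d}h_m(i)=1/m$, the condition holds for every $m$. \hfill$\square$

\section{Tradeoff against storage eavesdroppers for $k\le d$}\label{sec:general}
In this section $\ell_2=0$ and $\ell=\ell_1$.

\subsection{Our approach}
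Let $P=V_{k+1}+\dots+V_n$. Taking $\cA=[\ell]$ and $\cK=[k]$ in \eqref{eq:secure} gives
\begin{equation}\label{eq:Delta}
B_s\le(k-\ell)\alpha-\Delta,\qquad\Delta:=\dim(V_{\ell+1}+\dots+V_k+P)-\dim P .
\end{equation}
To bound $\Delta$ from below, we study $P$ through the maps $\pi_s$ and $X/P$ through the subspaces $V_t$. The two parts interact, because $\dim\pi_sP$ can exceed $\dim(V_s\cap P)$. We will cut $X$ at another subspace, where the error terms from the two sides cancel. This calls for a notion of block size that is defined by extremal subspaces.

An \emph{arrangement} is a finite-dimensional space $Y$ with linear maps $\phi_1,\dots,\phi_t$ defined on it, where $t\le n$. For a subspace $L$ and a real number $\lambda$, put
\[f_\lambda(L)=\lambda\dim L-\sum_{s}\dim\phi_sL,\qquad\omega_Y(\lambda)=\max_{L\subseteq Y}f_\lambda(L).\]
This is the optimization behind Harder--Narasimhan filtrations and principal partitions of matroids.

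The function $\omega_Y$ is convex and piecewise linear. It vanishes for $\lambda\le0$. It equals $f_\lambda(Y)$ for $\lambda\ge t$, because $\dim L-\dim\phi_sL$ is monotone in $L$. So there are unique $y_0,\dots,y_t\ge0$ with
\[\omega_Y(\lambda)=\sum_jy_j(\lambda-j)_+\quad\text{for all integers }\lambda .\]
We call $(y_j)$ the \emph{profile} of $Y$, and write $\av h_Y=\sum_jy_jh(j)$. Note that
\[\sum_jy_j=\dim Y,\qquad\sum_jjy_j=\sum_s\dim\phi_sY .\]
A subspace $Y'$ is an arrangement under the restricted maps, and $\omega_{Y'}\le\omega_Y$. We write $Y^{-s}$ for $Y$ with the map $\phi_s$ removed.

\begin{lemma}\label{lem:basic}
The following hold in every arrangement.
\begin{enumerate}
\item[(a)] If $L$ maximizes $f_\lambda$ in $Y$ and $L'$ maximizes it in $Y'\subseteq Y$, then $L+L'$ maximizes it in $Y$ and $L\cap L'$ maximizes it in $Y'$.
\item[(b)] Let $L$ maximize $f_q$, where $q$ is an integer. Then $\omega_L(\lambda)=\omega_Y(\lambda)$ for $\lambda\le q$, and $\omega_L(\lambda)=f_\lambda(L)$ for $\lambda\ge q$. In particular, the profile of $L$ vanishes above $q$.
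\item[(c)] If $Y=\sum_iY_i$ and $\lambda\ge0$ is an integer, then $\av{\min(j,\lambda)}_Y\le\sum_i\av{\min(j,\lambda)}_{Y_i}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:del}
For every integer $\lambda\ge0$,
\begin{equation}\label{eq:del}
\sum_s\big[\omega_{Y^{-s}}(\lambda)-\omega_Y(\lambda)\big]\le\sum_{j\le\lambda}jy_j .
\end{equation}
Consequently, the following hold.
\begin{enumerate}
\item[(a)] For convex $h$, $\ \sum_s\av h_{Y^{-s}}\le\av{(t-j)h(j)+jh(j-1)}_Y$.
\item[(b)] If $\ell<t$ of the maps are removed at random, the common kernel of the others has mean dimension at most $\av{\binom\ell j/\binom tj}_Y$.
\item[(c)] For each $s$, let $\phi_s$ be injective on a subspace $N_s\subseteq Y$. Let $(\nu_j)$ be the sum over $s$ of the profiles of $N_s^{-s}$. Then $\sum_{j<\lambda}\nu_j\le\sum_{j\le\lambda}jy_j$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:profile}. Inequality \eqref{eq:del} is the analogue for $\omega$ of the deletion inequality for Vandermonde ranks in \cite{TianLin}.

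\subsection{Main results}
\begin{theorem}\label{thm:general}
If $\ell_2=0$, then $\cR^{\rm lin}=\cR^*$ for all $0\le\ell<k\le d<n$. The tradeoff curve joins, in the order $m=1,\dots,k$, the points $(\alpha_m/B_m,\beta_m/B_m)$, where
\[B_m=(k-\ell)\alpha_m-\binom k{m+1}+\binom\ell{m+1}.\]
All $k$ points are corner points if $\ell\le k-2$. If $\ell=k-1$, the only corner point is $(1,1/r)$.
\end{theorem}

We make three comments before the proof.
\begin{enumerate}
\item For $\ell=0$ this is the tradeoff of \cite{TianLin}. For $(n,k,d,\ell)=(4,3,3,1)$, the first segment is the bound $3B_s\le\alpha+6\beta$ of \cite{Tandon}.
\item Reading contents alone removes no corner point until $\ell=k-1$. By contrast, for $k=d$ the repair data of about a quarter of the nodes remove all but one \cite{Ye}.
\item For $(k,d,\ell)=(4,5,2)$, the secrecy capacity under linear repair is
\[\min\Big\{5\beta,\ \frac{2\alpha+35\beta}9,\ \frac{10\alpha+49\beta}{17},\ \alpha+2\beta,\ 2\alpha\Big\}.\]
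At $(\alpha,\beta)=(11,4)$ it equals $18$, while the cut-set bound is $19$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:general}}
For $0\le j\le k-1$ define
\[\rho_j=\frac{\beta_j}{\binom{k-1}j},\qquad\psi(j)=\frac1{k\binom{k-1}j}\sum_{i=\ell}^{k-1}\binom ij .\]
Iterating the second identity in \eqref{eq:pascal} gives $\beta_j=\sum_{i=1}^jr^{i-1}\binom{k-1-i}{j-i}$, and so
\begin{equation}\label{eq:rho}
\rho_j=\sum_{i=1}^{k-1}r^{i-1}\binom ji\Big/\binom{k-1}i .
\end{equation}
Thus $\rho$ is strictly increasing and convex, and it is strictly convex if $k\ge3$. Also $\alpha_j-r\beta_j=\binom{k-1}j$, so $\beta_j/\alpha_j$ increases strictly from $0$ to $1/r$ as $j$ goes from $0$ to $k$.

If $\beta\ge\alpha/r$, the bound $B_s\le(k-\ell)\alpha$ gives \eqref{eq:dom} with mode $k$ alone. Otherwise $(\alpha,\beta)$ is a nonnegative combination of two consecutive modes. It therefore suffices to prove, for each $m\le k-1$, a linear upper bound on $B_s$ that is tight at modes $m$ and $m+1$.

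The cut-set bound $B_s\le(k-\ell-1)\alpha+r\beta$ follows from $H(W_k|W_{[k-1]})\le r\beta$. It settles $m=k-1$. When $\ell=k-1$ it is tight at every mode, and the region is given by $B_s\le\min\{\alpha,r\beta\}$.

Now fix $\ell\le k-2$ and $0\le m\le k-2$. Put
\[\eta=\psi(m)-\psi(m+1),\qquad\gamma=\frac\eta{\rho_{m+1}-\rho_m},\qquad c=\psi(m)+\gamma\rho_m .\]
We will prove
\begin{equation}\label{eq:goal}
\Delta\ge k\big[c(\alpha-r\beta)-\gamma\beta\big].
\end{equation}
At a mode $j\le k-1$, the right-hand side equals $k\binom{k-1}j(c-\gamma\rho_j)$, while
\[(k-\ell)\alpha_j-B_j=k\binom{k-1}j\psi(j).\]
These agree for $j=m,m+1$. So \eqref{eq:Delta} and \eqref{eq:goal} give the required bound.

On the nonnegative integers define
\[\bar\chi(j)=\psi(m)-\eta(j-m),\qquad
\chi(j)=\begin{cases}c-\gamma\rho_j,&j\le m+1,\\ \bar\chi(j),&j\ge m.\end{cases}\]
Let $q$ be the least nonnegative integer with $\bar\chi(q)<\eta q$, and put $\theta=\bar\chi(q-1)$. With $j'=\min(j,q)$, let
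\[\Theta(j)=j'\chi(j'-1),\qquad\bar\Theta(j)=j'\bar\chi(j'-1),\qquad\Theta(0)=\bar\Theta(0)=0 .\]

\begin{proposition}\label{prop:fun}
We have $\eta,\gamma,c>0$, and the following hold.
\begin{enumerate}
\item[(a)] $\chi$ is concave and decreasing, and $\bar\chi-\chi$ is a nonnegative combination of the functions $(\lambda-j)_+$, $1\le\lambda\le m$.
\item[(b)] $q\ge m+2$ and $\eta(q-1)\le\theta\le\eta(q+1)$.
\item[(c)] $\Theta$ and $\bar\Theta$ are nonnegative combinations of the functions $\min(j,\lambda)$, $1\le\lambda\le q$. Both have maximum $q\theta$. Moreover, $\bar\Theta(j)\le1-\binom\ell j/\binom kj$ for $0\le j\le k$.
\item[(d)] $(k-j)\chi(j)+j\chi(j-1)-r\Theta(j)\ge c(k-rj)-\gamma j$ for $0\le j\le k$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:fun}.
\end{proof}

From now on, $X$ is an arrangement under $\pi_1,\dots,\pi_k$. Its dual $X^*$ is an arrangement under the $k$ maps that restrict a functional to $V_1,\dots,V_k$. We write $P^\perp\subseteq X^*$ for the annihilator of $P$.

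\begin{proposition}\label{prop:key}
\[\sum_{t=1}^k\av\chi_{V_t^{-t}}\le\av\Theta_P+\av{\bar\Theta}_{P^\perp}.\]
\end{proposition}
\begin{proof}
\emph{Step 1: the cut.} Let $P_0$ maximize $f_q$ in $P$. Let $Q\supseteq P_0$ be such that $Q^\perp$ maximizes $f_q$ in $P_0^\perp$. Equivalently,
\begin{equation}\label{eq:cut}
Q\ \text{ maximizes }\ \sum_{t=1}^k\dim(V_t\cap Q')-q\dim Q'\ \text{ over all }Q'\supseteq P_0 .
\end{equation}
Put $N_t=V_t\cap Q$. Let $(\sigma_j)$ and $(\bar\sigma_j)$ be the profiles of $Q$ and $Q^\perp$. Let $(b_j)$ and $(\nu_j)$ be the sums over $t\in[k]$ of the profiles of $V_t^{-t}$ and $N_t^{-t}$. Define
\[\delta=\sum_{s=1}^k(\dim\pi_sQ-\dim N_s)\ge0 .\]
Then
\begin{equation}\label{eq:masses}
\sum_j\nu_j=\sum_jj\sigma_j-\delta,\qquad\sum_j(b_j-\nu_j)=\sum_jj\bar\sigma_j .
\end{equation}
By Lemma~\ref{lem:basic}(b), $\bar\sigma_j=0$ for $j>q$.

\emph{Step 2: the part above $Q$.} Let $H_s=(Q+\ker\pi_s)^\perp\subseteq Q^\perp$. Since $V_s+\ker\pi_s=X$, restriction to $V_s$ is injective on $H_s$. Also
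\[\sum_s\dim H_s=\sum_s(\alpha-\dim\pi_sQ)=\sum_jj\bar\sigma_j-\delta .\]
For $t\ne s$, the restriction of $H_s$ to $V_t$ has dimension
\[\dim\pi_sV_t-\dim(\pi_sV_t\cap\pi_sQ)\le\dim\pi_sV_t-\dim\pi_sN_t .\]
Let $(\bar\nu_j)$ be the sum of the profiles of the $H_s^{-s}$. Sum the last inequality over all pairs $s\ne t$, and apply Lemma~\ref{lem:del}(c) in $Q^\perp$. This gives
\begin{align*}
\sum_jj(b_j-\nu_j)&\ge\sum_jj\bar\nu_j\ge\sum_{\lambda=1}^{q-1}\sum_{j\ge\lambda}\bar\nu_j\\
&\ge\sum_{\lambda=1}^{q-1}\Big(\sum_{j>\lambda}j\bar\sigma_j-\delta\Big)=\sum_jj(j-1)\bar\sigma_j-(q-1)\delta .
\end{align*}
Since $N_t\subseteq V_t$, Proposition~\ref{prop:fun}(a) gives $\sum_j(b_j-\nu_j)(\bar\chi(j)-\chi(j))\ge0$. Using $\bar\chi(j)=\bar\chi(0)-\eta j$ and \eqref{eq:masses}, we obtain
\begin{equation}\label{eq:above}
\sum_j(b_j-\nu_j)\chi(j)\le\sum_j(b_j-\nu_j)\bar\chi(j)\le\av{\bar\Theta}_{Q^\perp}+\eta(q-1)\delta .
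\end{equation}

\emph{Step 3: the tail of the profile inside $Q$.} For real $\lambda$, let
\[\tau(\lambda)=\omega_Q(\lambda)-f_\lambda(Q),\qquad T(\lambda)=\sum_t\big[\omega_{N_t}(\lambda)-f_\lambda(N_t)\big],\]
where all $k$ maps are used. The map $\pi_t$ is injective on $N_t$, so $\omega_{N_t}(\lambda)=\omega_{N_t^{-t}}(\lambda-1)$. At integers $\lambda$ we therefore have
\[\tau(\lambda)=\sum_j\sigma_j(j-\lambda)_+,\qquad T(\lambda)=\sum_j\nu_j(j+1-\lambda)_+ .\]
Both functions are piecewise linear and vanish for $\lambda\ge k$. Away from finitely many points, the slope of each $\omega$ is the dimension of any maximizer.

Take such a point $\lambda\ge q$. By Lemma~\ref{lem:basic}(b), $P_0$ maximizes $f_\lambda$ among its own subspaces. By Lemma~\ref{lem:basic}(a), $Q$ then has a maximizer $Q_\lambda\supseteq P_0$, and each $N_t$ has a maximizer inside $N_t\cap Q_\lambda$. Hence \eqref{eq:cut} gives
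\[-T'(\lambda)\ge\sum_t\big[\dim N_t-\dim(N_t\cap Q_\lambda)\big]\ge q(\dim Q-\dim Q_\lambda)=-q\tau'(\lambda).\]
Integrating, $T(\lambda)\ge q\tau(\lambda)$ for all $\lambda\ge q$.

Write $\tau_0=\tau(q)$. Lemma~\ref{lem:del}(c) in $Q$ and \eqref{eq:masses} also give
\[T(q)=\sum_{j\ge q}\nu_j+T(q+1)\ge\sum_{j>q}j\sigma_j-\delta+q\tau(q+1)=(q+1)\tau_0-\delta .\]
Together, the two estimates say that
\begin{equation}\label{eq:tail}
T(q)\ge q\tau_0+(\tau_0-\delta)_+ .
\end{equation}

\emph{Step 4: cancelling the errors.} We can write
\[\chi(j)=\theta+\sum_{\lambda=1}^{q-1}\big(\chi(\lambda-1)-\chi(\lambda)\big)\mathbf 1\{j<\lambda\}-\eta(j+1-q)_+ .\]
The coefficients in the sum are nonnegative. By Lemma~\ref{lem:del}(c) and \eqref{eq:masses},
\begin{align*}
\sum_j\nu_j\chi(j)&\le\theta\Big(\sum_jj\sigma_j-\delta\Big)+\sum_{j=1}^{q}j\sigma_j\big(\chi(j-1)-\theta\big)-\eta T(q)\\
&=\av\Theta_Q+\theta(\tau_0-\delta)-\eta T(q).
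\end{align*}
Adding \eqref{eq:above} and using \eqref{eq:tail}, we get $\sum_jb_j\chi(j)\le\av\Theta_Q+\av{\bar\Theta}_{Q^\perp}+\varepsilon$, where
\[\varepsilon=\eta(q-1)\delta+\theta(\tau_0-\delta)-\eta q\tau_0-\eta(\tau_0-\delta)_+ .\]
If $\tau_0\le\delta$, then $\theta\ge\eta(q-1)$ gives $\varepsilon\le-\eta\tau_0$. If $\tau_0>\delta$, then $\theta\le\eta(q+1)$ gives $\varepsilon\le-\eta\delta$. In both cases $\varepsilon\le0$.

\emph{Step 5: returning to $P$.} For $\lambda\le q$, Lemma~\ref{lem:basic}(b) gives
\[\omega_Q(\lambda)\ge\omega_{P_0}(\lambda)=\omega_P(\lambda),\qquad\omega_{Q^\perp}(\lambda)=\omega_{P_0^\perp}(\lambda)\ge\omega_{P^\perp}(\lambda).\]
By Proposition~\ref{prop:fun}(c), $q\theta-\Theta$ and $q\theta-\bar\Theta$ are nonnegative combinations of the functions $(\lambda-j)_+$ with $\lambda\le q$. Hence
\[\av\Theta_Q+\av{\bar\Theta}_{Q^\perp}=q\theta\dim X-\av{q\theta-\Theta}_Q-\av{q\theta-\bar\Theta}_{Q^\perp}\]
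does not decrease when $Q$ is replaced by $P$.
\end{proof}

We can now prove \eqref{eq:goal}. Replace $(X,V_i,\pi_s)$ by the direct sum of its $n!$ relabelings, and multiply $\alpha,\beta,B_s$ by $n!$. Then \eqref{eq:system} and \eqref{eq:Delta} still hold, and the system is isomorphic to each of its relabelings. The ranks $\dim\pi_sV_i$, $i\ne s$, have a common value. The right-hand side of \eqref{eq:goal} decreases with $\beta$, so we may take this value to be $\beta$.

The $r$ arrangements $V_{k+1},\dots,V_n$ have a common profile $(a_j)$, with $\sum_ja_j=\alpha$ and $\sum_jja_j=k\beta$. Removing one map from $V_n$ gives an arrangement isomorphic to each $V_t^{-t}$. Lemma~\ref{lem:del}(a), applied to $-\chi$, gives
\[\sum_t\av\chi_{V_t^{-t}}\ge\sum_ja_j\big[(k-j)\chi(j)+j\chi(j-1)\big].\]
Lemma~\ref{lem:basic}(c) and Proposition~\ref{prop:fun}(c) give
\[\av\Theta_P\le r\sum_ja_j\Theta(j).\]
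Any $k-\ell$ of the restriction maps on $P^\perp$ have a common kernel of dimension $\dim P^\perp-\Delta$. So Lemma~\ref{lem:del}(b) and Proposition~\ref{prop:fun}(c) give
\[\av{\bar\Theta}_{P^\perp}\le\Delta .\]
Substitute these three bounds in Proposition~\ref{prop:key} and apply Proposition~\ref{prop:fun}(d). We obtain
\[\Delta\ge\sum_ja_j\big[c(k-rj)-\gamma j\big]=k\big[c(\alpha-r\beta)-\gamma\beta\big],\]
which is \eqref{eq:goal}.

It remains to count the corner points for $\ell\le k-2$. Mode $m+2$ satisfies the $m$-th bound strictly. For $m+2\le k-1$, this holds because $\psi$ is convex (Appendix~\ref{app:fun}) and $\rho$ is strictly convex. For $m+2=k$, it holds because $\gamma>0$. Also, mode $k-1$ satisfies $B_s\le(k-\ell)\alpha$ strictly. Each of the $k$ points thus lies on two distinct supporting lines, and so is a corner point. \hfill$\square$

\section{Conclusion and discussion}\label{sec:end}
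Under linear repair, we have found the secure storage-bandwidth tradeoff against storage eavesdroppers for all $(n,k,d)$, and against all mixed eavesdroppers for $k=d$. In both cases it is independent of $n$. It is attained by coset coding on top of a code that is optimal without secrecy, so keys that a data collector cannot recover bring no gain. By \eqref{eq:secure}, our bounds also limit the equivocation $H(M|W_\cA,S^\cL)$ of codes that are not perfectly secure.

For $k<d$ and $\ell_2>0$ we have proved only that $\cR^*$ is achievable. Our converses use sums of subspaces, and we do not know whether they remain true for nonlinear repair.

\appendices
\section{Proof of Proposition~\ref{prop:ach}}\label{app:ach}
The code below has the parameters of \cite{Cascade} and is modelled on the multilinear construction of \cite{Moulin}. We present it in a form in which the eavesdropper's view is easy to compute. Here $n>d$ is arbitrary and $1\le m\le k$.

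Let $U=\F^d$, and let $U_0$ be spanned by the first $k$ coordinates. Let $u_1,\dots,u_n$ be Vandermonde functionals on $U$. Any $d$ of them are independent on $U$, and any $k$ are independent on $U_0$.

Let $E$ be the tensor algebra of $U$ modulo the relations $w^2=0$ and $wy+yw=0$, for $w\in U_0$ and $y\in U$. For every complement $V$ of $U_0$, the algebra $E$ is the graded tensor product of the tensor algebra of $V$ and the exterior algebra of $U_0$. So its degree-$m$ part $E_m$ has dimension $\alpha_m$, and multiplication $V\otimes E_m\to E_{m+1}$ is injective.

Extend $u_j$ to a map $\iota_j:E\to E$ by $\iota_j(1)=0$ and
\[\iota_j(ya)=u_j(y)a-y\,\iota_j(a)\qquad(y\in U).\]
This is well defined, since this antiderivation annihilates the relations. It vanishes on the subalgebra $E^{(j)}$ generated by $\ker u_j$. If $w\in U_0$ and $u_j(w)=1$, then $E=E^{(j)}\oplus wE^{(j)}$ and $\iota_j(a+wb)=b$. So $\iota_j$ has rank $N(k-1,m-1)=\beta_m$ on $E_m$.

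Let $C$ be the kernel of multiplication $U\otimes E_m\to E_{m+1}$. For $c\in C$, node $i$ stores $c_i=(u_i\otimes1)c$.

\emph{Reconstruction.} If $c_i=0$ on a $k$-set $\cK$, then $c\in V\otimes E_m$, where $V=\bigcap_{i\in\cK}\ker u_i$ is a complement of $U_0$. Hence $c=0$.

\emph{Regeneration.} Let $(y_i)_{i\in\cD}$ be the basis dual to $(u_i)_{i\in\cD}$, so that $c=\sum_iy_i\otimes c_i$. Applying $\iota_j$ to $\sum_iy_ic_i=0$ gives $c_j=\sum_iy_i\,\iota_j(c_i)$. Thus helper $i$ sends $\iota_j(c_i)$, whatever $\cD$ is.

\emph{Security.} Let $U'=\bigcap_{j\in\cL}\ker u_j$ and $U''=\bigcap_{j\in\cA\cup\cL}\ker u_j$. Both contain a common complement of $U_0$. The subalgebra $E'$ generated by $U'$ has $\dim E'_m=N(k-\ell_2,m)$. Its quotient by the ideal generated by $U''$ is an exterior algebra on $\ell_1$ generators.

The eavesdropper's view vanishes on the kernel of $U''\otimes E'_m\to E'_{m+1}$. By \eqref{eq:pascal}, this subspace of $C$ has dimension at least
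\[(d-\ell)N(k-\ell_2,m)-N(k-\ell_2,m+1)+\binom{\ell_1}{m+1}=B_m .\]
Over a large field, one linear map $G:C\to\F^{B_m}$ is surjective on all of these finitely many subspaces. Store a uniformly random $c$ with $G(c)=M$, as in \cite{OW,CY}. Then $M$ is uniform given any view of the eavesdropper. Space sharing and zero padding give the rest of $\cR^*$.

\section{Proof of Lemma~\ref{lem:vand}}\label{app:vand}
Write $zc=(z_ic_i)_i$.

(a) We have $zK_{j+1}\subseteq K_j$, so $Y_{j+2}\subseteq Y_{j+1}$.

(b) Let $D$ be a complement of $K_{j+1}$ in $K_j$. For nonzero $c\in D$ and $1\le u\le j$, the tuple $z^uc$ lies in $K_{j-u}$ but not in $K_{j-u+1}$. So the sum $K_j+zD+\dots+z^jD$ is direct, and has dimension $\dim K_j+jp_{j+1}$. It is contained in $\bigoplus_s\pr_sK_j$.

(c) On $\phi K_j$, the map $y\mapsto\sum_iz_i^jy_i$ has image $\phi Y_{j+1}$, and its kernel contains $\phi K_{j+1}$. This gives the first bound.

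The map $\pr_s$ on $\phi K_j$ has image $\phi(\pr_sK_j)$. Its kernel contains $(z-z_s)y$ for every $y\in\phi K_{j+1}$. Such a $y$ is determined by $(z-z_s)y$, because the $z_i$ are distinct and $\sum_iy_i=0$. This gives the second bound.

\section{Proofs of Lemmas~\ref{lem:basic} and~\ref{lem:del}}\label{app:profile}
Each $\dim\phi_sL$ is submodular in $L$. Hence
\begin{equation}\label{eq:super}
f_\lambda(L+L')+f_\lambda(L\cap L')\ge f_\lambda(L)+f_\lambda(L').
\end{equation}

\subsection{Proof of Lemma~\ref{lem:basic}}
Part (a) is immediate from \eqref{eq:super}.

For (b), let $\lambda\le q$ and $L'\subseteq Y$. Then
\[f_\lambda(L\cap L')-f_\lambda(L')\ge f_\lambda(L)-f_\lambda(L+L')\ge f_q(L)-f_q(L+L')\ge0 .\]
If instead $\lambda\ge q$ and $L'\subseteq L$, then $f_\lambda(L)-f_\lambda(L')\ge f_q(L)-f_q(L')\ge0$. Finally, $\av{(j-q)_+}_L=\omega_L(q)-f_q(L)=0$.

For (c), note that
\[\av{\min(j,\lambda)}_Y=\lambda\dim Y-\omega_Y(\lambda)=\min_L\Big[\lambda\dim(Y/L)+\sum_s\dim\phi_sL\Big].\]
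Take for $L$ the sum of minimizers for the $Y_i$.

\subsection{Proof of Lemma~\ref{lem:del}}
Write $\omega=\omega_Y$. For $\lambda\ge t$, both sides of \eqref{eq:del} equal $\sum_s\dim\phi_sY$. So let $\lambda\le t-1$.

Let $L_s$ attain $\omega_{Y^{-s}}(\lambda)$, and form $K_j,Y_j,p_j$ from the family $(L_s)_{s\in[t]}$. Put $u=\sum_s\dim L_s=\sum_jp_j$. For each $s$,
\[\sum_i\dim\phi_sL_i=\dim\phi_sK_0=\sum_{j=1}^t(\dim\phi_sK_{j-1}-\dim\phi_sK_j).\]
By Lemma~\ref{lem:vand}(c), a term with $j\ne\lambda+1$ is at least $\dim\phi_sY_j$. The term with $j=\lambda+1$ is at least
\[\dim\phi_s(\pr_sK_\lambda)\ge\dim\pr_sK_\lambda-\dim L_s+\dim\phi_sL_s .\]
Now sum over $s$. For $j\le\lambda$ use $f_{\lambda+1}(Y_j)\le\omega(\lambda+1)$. For $j\ge\lambda+2$ use $f_\lambda(Y_j)\le\omega(\lambda)$. For $j=\lambda+1$ use Lemma~\ref{lem:vand}(b). This gives
\begin{align*}
\sum_{s}\sum_{i\ne s}\dim\phi_sL_i&\ge\sum_{j=1}^{\lambda}\big[(\lambda+1)p_j-\omega(\lambda+1)\big]+\sum_{j=\lambda+2}^t\big[\lambda p_j-\omega(\lambda)\big]+\sum_{j>\lambda}p_j+\lambda p_{\lambda+1}-u\\
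&=\lambda u-\lambda\omega(\lambda+1)-(t-\lambda-1)\omega(\lambda).
\end{align*}
The left-hand side equals $\lambda u-\sum_s\omega_{Y^{-s}}(\lambda)$. Since $\lambda\omega(\lambda+1)-(\lambda+1)\omega(\lambda)=\sum_{j\le\lambda}jy_j$, this proves \eqref{eq:del}.

(a) Equality holds for affine $h$. For $h=(\lambda-j)_+$, the claim is \eqref{eq:del}. Every convex function on $\{0,\dots,t-1\}$ is an affine function plus a nonnegative combination of these, with $1\le\lambda\le t-2$.

(b) The operator $h\mapsto(1-j/t)h(j)+(j/t)h(j-1)$ preserves affine functions. It sends $(\lambda-j)_+$ to
\[\frac{t-\lambda-1}t(\lambda-j)_++\frac\lambda t(\lambda+1-j)_+ .\]
So it preserves convexity, and (a) can be iterated. The common kernel of the maps of an arrangement has dimension at most $\omega(1)=\av{(1-j)_+}$. After $\ell$ iterations, $(1-j)_+$ becomes the probability that a fixed $j$-set lies within the $\ell$ removed indices. This probability is $\binom\ell j/\binom tj$.

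(c) Let $f^{-s}$ be the functional of $Y^{-s}$, and write $\omega_s=\omega_{N_s^{-s}}$. Let $L\subseteq N_s$ attain $\omega_s(\lambda)$, and let $L'$ attain $\omega(\lambda)$. Injectivity gives $\dim\phi_sL'\ge\dim(L\cap L')$. By \eqref{eq:super} for $f^{-s}$,
\begin{align*}
\omega_s(\lambda)+\omega(\lambda)&\le f^{-s}_\lambda(L+L')+f^{-s}_\lambda(L\cap L')-\dim(L\cap L')\\
&\le\omega_{Y^{-s}}(\lambda)+\omega_s(\lambda-1).
\end{align*}
Now $\sum_s[\omega_s(\lambda)-\omega_s(\lambda-1)]=\sum_{j<\lambda}\nu_j$, so the claim follows from \eqref{eq:del}.

\section{Proof of Proposition~\ref{prop:fun}}\label{app:fun}
Each ratio
\[\binom ij\Big/\binom{k-1}j=\binom{k-1-j}{k-1-i}\Big/\binom{k-1}{k-1-i}\]
is convex and nonincreasing in $j\in\{0,\dots,k-1\}$. The one with $i=k-2$ is strictly decreasing. Hence $\psi$ is convex and $\eta,\gamma,c>0$. Convexity also gives $\bar\chi\le\psi$ on $\{0,\dots,k-1\}$, with equality at $m$ and $m+1$. Summing binomial coefficients gives
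\begin{equation}\label{eq:Psi}
j\psi(j-1)=1-\binom\ell j\Big/\binom kj\qquad(1\le j\le k),
\end{equation}
which is nondecreasing in $j$.

(a) By \eqref{eq:rho}, $\chi$ is concave and decreasing on $[0,m+1]$. It is affine on $[m,\infty)$, so it is concave and decreasing throughout. The function $\bar\chi-\chi$ is convex and vanishes for $j\ge m$, so it has the stated form.

(b) We have $(j+1)\bar\chi(j)-j\bar\chi(j-1)=\bar\chi(j)-\eta j$, which is strictly decreasing. By \eqref{eq:Psi} it is nonnegative at $j=m+1$, so $q\ge m+2$. The bounds on $\theta$ follow from $\bar\chi(q-1)\ge\eta(q-1)$ and $\bar\chi(q)<\eta q$.

(c) The second difference of $j\chi(j-1)$ at $j\ge1$ is
\[2\big(\chi(j)-\chi(j-1)\big)+(j-1)\big(\chi(j)-2\chi(j-1)+\chi(j-2)\big)\le0,\]
where the last term is absent for $j=1$. The same holds for $\bar\chi$. The functions $j\chi(j-1)$ and $j\bar\chi(j-1)$ agree for $j\ge m+1$, and they do not decrease from $q-1$ to $q$. So $\Theta$ and $\bar\Theta$ are concave and nondecreasing, vanish at $0$, and equal $q\theta$ from $q$ on. This gives the stated form. The last claim follows from $\bar\chi\le\psi$ and the monotonicity of \eqref{eq:Psi}.

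(d) Denote the left-hand side by $F(j)$. For $j\le m+2$ we have
\[F(j)=(k-j)\chi(j)-e\Theta(j).\]
By \eqref{eq:pascal}, $\beta_j-e\beta_{j-1}=\binom{k-1}{j-1}$, that is, $(k-j)\rho_j-ej\rho_{j-1}=j$. So (d) holds with equality for $j\le m+1$.

It remains to see that $F$ is convex on $[m,\infty)$. On $\{m,m+1,m+2\}$, the function $(k-j)\chi(j)$ has second difference $2\eta$, and $\Theta$ is concave. For $j\ge m+1$, the function $(k-j)\chi(j)+j\chi(j-1)$ is affine, and again $\Theta$ is concave. This completes the proof.

\end{document}
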